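# Logarithmically many switches suffice against monotone responses, and an application to steering learning agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear optimization in $d$ dimensions when the learner may change its decision only a few times and the environment reacts to the decision in force. Against arbitrary reactions, the optimal regret with $S$ switches is of order $T/\sqrt S$. We show that it is $T\exp(-\Theta(S/d))$ when the reactions are monotone, that is, when they obey the law of demand. The reactions need not be continuous, repeatable, or gradients of any function. If monotonicity holds only up to a cumulative error $\rho$ between switches, our polynomial-time algorithm has regret $O((1+\rho)d\log T)$ with $O(d\log T)$ switches. At the cost of one more logarithm it needs no knowledge of $\rho$.

We apply the result to an operator who prices $d$ shared resources for agents learning in an unknown monotone game, and who sees only total consumption. With $O(d\log T)$ price changes, the operator attains $\tilde O(\sqrt{dT})$ capacity violation and equilibrium gap. Lower bounds show that the number of switches in the first result is optimal, and that the rate in the second is optimal up to logarithms.

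## 1 Introduction

*Online linear optimization* (e.g., Zinkevich, 2003) is the standard tool for setting the prices of scarce resources. In each round an operator posts a price vector, observes how far demand is from capacity, and takes a gradient step. Low regret then translates into near-optimal welfare and small capacity violation (Balseiro et al., 2023). The method changes the prices in every round, and many operators cannot do that. Road tolls and electricity tariffs are revised only occasionally. When the users are themselves learning algorithms, each revision also makes them adapt again.

The cost of limited switching depends on the environment. For i.i.d. losses, $O(\log T)$ switches give $\tilde O(\sqrt T)$ regret, while an oblivious adversary can force regret $\Omega(T/S)$ with $S$ switches (Sherman and Koren, 2021). Neither model fits pricing, because demand reacts to the price. For reacting adversaries, Chen et al. (2020) showed that the minimax regret on the Euclidean ball is $\Theta(T/\sqrt S)$, so $\sqrt T$ regret takes linearly many switches.

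Real demand is not arbitrary, since it tends to fall when prices rise. Existing methods for unknown agents need more than this property. Bhaskar et al. (2014) and Roth et al. (2016, 2017) find good tolls or prices from observed responses, using strict or strong convexity to make the response to a price unique. Bistritz and Bambos (2021) and Chandak et al. (2024) control gradient play in strongly monotone games, adjusting the prices in every round. The Lagrangian method of Immorlica et al. (2019) needs no curvature, but it too moves the prices in every round, and it needs an agent that has low regret against them.

For agents that are only known to have $\sqrt n$ regret in $n$ rounds at a fixed price, the general method is to take $S$ gradient steps in blocks. Its error is of order $T/\sqrt S+\sqrt{ST}$, which is $T^{3/4}$ at best. Compare the $\epsilon^{-4}$ bound of Zahavy et al. (2021, Lemma 2).

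Cutting-plane methods locate an equilibrium price in $O(d\log T)$ queries, but this is not enough. The users may be indifferent at that price, so that every fixed price overuses or underuses a resource. Time must then be shared among several prices. The closest earlier result is that of Nemirovski et al. (2010), who attach weights to the queries of a cutting-plane method so that the *weighted* regret is small.

If responses were immediate and repeatable, one could post each price for its share of the time. With learning agents they are neither. An accurate response takes many rounds, all of which count toward the regret, and posting the same price again may produce a different response. This leaves open whether monotonicity alone allows $\sqrt T$ regret with few switches.

**Main Contributions.** We show that it does. Our algorithm makes $O(d\log T)$ switches, and its regret is $O(d\log T)$ times the error in monotonicity. We determine the trade-off between switches and regret for exactly monotone responses, up to the constant in the exponent. We also show that pseudomonotonicity, which suffices for generating valid cutting planes, does not suffice here.

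We then treat an operator facing learning agents. The operator does not see their payoffs and cannot dictate their actions. The agents need not be maximizing a common objective. For agents with $\sqrt n$ regret, the $T^{3/4}$ rate improves to $\tilde O(\sqrt{dT})$, and the number of price changes falls from $\sqrt T$ to $O(d\log T)$.

The algorithm tracks the centroid of a log-concave density, in the tradition of the center-of-gravity method (Bertsimas and Vempala, 2004) and its soft version for contextual search (Paes Leme et al., 2022). Its new ingredient is a system of *credits*, which record how much regret can be recovered later. A credit is redeemed by posting a midpoint, which is a quantitative use of the segment argument of Minty (1962).

**Organization.** Section 2 gives the model and the main theorems. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 treats the steering problem. The appendices contain the remaining proofs.

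## 2 Preliminaries and Main Results

**Protocol.** Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior, and let the horizon $T\ge\max\{d,2\}$ be known. We call the points of $\Theta$ prices. The learner divides the rounds into *periods*, and posts a price $\theta_s$ at the start of period $s$. In each round $t$ the environment reveals a response $u_t\in\mathbb R^d$ with
$$|u_t\cdot(w-w')|\le1\qquad\text{for all }w,w'\in\Theta .$$
The response may depend on the whole history, including the current price. In pricing, it is capacity minus demand. After any round the learner may end the period.

**Benchmark and Regret.** Let $n_s$ be the length of period $s$ and $\bar u_s$ its average response. Define the affine function
$$L_s(w):=n_s\,\bar u_s\cdot(w-\theta_s).$$
The regret is the usual one for the losses $w\mapsto u_t\cdot w$:
$$\text{regret}(T):=\max_{w\in\Theta}\sum_s n_s\bar u_s\cdot(\theta_s-w)=-\min_{w\in\Theta}\sum_sL_s(w).$$

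**Monotonicity.** A collection of periods is *$\rho$-monotone* if every two of them satisfy
$$(\bar u_s-\bar u_j)\cdot(\theta_s-\theta_j)\ge-\frac\rho{n_s}-\frac\rho{n_j}.$$
Equivalently,
$$\frac{L_s(\theta_j)-\rho}{n_s}+\frac{L_j(\theta_s)-\rho}{n_j}\le0. \tag{1}$$
The *slack* $\rho^*$ of a run is the least $\rho\ge0$ for which its periods are $\rho$-monotone. Every run has $\rho^*\le T$.

Responses selected adversarially from a fixed set-valued monotone operator have slack $0$. Positive slack allows each period a cumulative error, such as noise or the transient of a learning algorithm. Note that (1) says nothing about two periods with the same price.

**Main Results.**

**Theorem 1.** *Algorithm 1 uses periods of length at most $\lceil T/d\rceil$ and has the following guarantees.*

1. *Given $\rho_0\ge1$, let $\ell:=1+\max\{0,\ln(T/(d\rho_0))\}$. On every run with $\rho^*\le\rho_0$, it uses $O(d\ell)$ periods and has regret $O(d\ell\rho_0)$.*
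2. *Given no bound on the slack, on every run it uses $O(d\log^2T)$ periods and has regret $O((1+\rho^*)\,d\log^2T)$.*

All hidden constants are absolute, and we have not tried to optimize them. Section 3.1 gives a polynomial-time implementation.

**Theorem 2.** *Consider any learner, possibly randomized, that uses at most $S$ periods.*

1. *For $\Theta=[-1,1]^d$, some environment with slack $0$ forces expected regret at least $c_1Te^{-c_2S/d}$, where $c_1,c_2>0$ are absolute constants.*
2. *For $\Theta=[-1,1]$, some environment forces regret at least $T/(8S)$ while being pseudomonotone: for any two price–response pairs, $u\,(\theta'-\theta)\ge0$ implies $u'(\theta'-\theta)\ge0$.*
3. *For $\Theta=[-1,1]$, some environment with slack $0$ forces $\max_{t\le T}\text{regret}(t)\ge T/(4S)$.*

For $\rho_0\le T/d$, the regret in Theorem 1(1) is $O(T\ell e^{-\ell})$. Varying $\rho_0$ and comparing with Theorem 2(1), the minimax regret on the cube against monotone responses is
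$$T\exp(-\Theta(S/d))\qquad\text{for }Cd\le S\le d\ln(T/d),$$
where $C$ is an absolute constant. In particular, $\Omega(d\log T)$ periods are necessary for regret $T^{0.99}$ when $T$ is large. Theorem 2(3) explains why the guarantee concerns a known horizon and not all times at once. Cheung (2019) observes a similar obstruction in Markov decision processes.

## 3 Algorithm for monotone responses

By Theorem 2(3), a learner that switches rarely must let its regret become large and recover it later. The algorithm therefore needs an estimate of how much it can recover, and a way to do so without repeatable responses.

Suppose that period $j$ gained against a comparator $w$, meaning $L_j(w)>0$. Posting $\theta_j$ again guarantees nothing. Suppose instead that we post the midpoint of $\theta_j$ and $w$. Then monotonicity forces *every* response to gain against $w$ at half the old rate or better, up to the slack. A past gain is therefore evidence of an available future gain, and we record it as a credit.

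The state of the algorithm consists of the number $N$ of remaining rounds, a guess $\rho$ for the slack, and a weight $\beta_j\in[0,1/4]$ for each completed period. With sums over completed periods, define
$$\Lambda(w):=\sum_jL_j(w),\qquad B(w):=\sum_j\beta_j\,(L_j(w)-2\rho)^+,\qquad G:=\Lambda+B .$$
Thus $-\Lambda(w)$ is the regret against $w$ so far, and $B(w)$ is the credit. The weights decay as time runs out. A period never earns more credit than its own gain, so a short, misleading period can do little harm. This is what permits an unknown slack.

Let $\kappa\ge1$ be the absolute constant of Lemma 8 in Appendix A. For an integer parameter $J\ge1$, put
$$\tau:=\frac1{10^5\kappa^3},\qquad \varepsilon:=\frac{\tau^2}J,\qquad \eta:=\frac\varepsilon\rho .$$
Since $G$ is convex, the density $p\propto e^{-\eta G}$ on $\Theta$ is log-concave. Write $\|A\|_q=(\mathbb E_p|A|^q)^{1/q}$.

A *summary* of $p$ is a point $\hat w\in\Theta$ and a norm $\|\cdot\|_{\rm est}$ on affine functions such that, for every affine $A$,
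$$|A(\hat w)-\mathbb E_pA|\le\tau\|A\|_2,\qquad \tfrac12\|A\|_2\le\|A\|_{\rm est}\le2\|A\|_2. \tag{2}$$
The centroid of $p$ and the norm $\|\cdot\|_2$ form one such summary.

> **Algorithm 1.** Input: $\rho_0\ge1$ and an integer $J\ge1$.
>
> Set $N:=T$ and $\rho:=\rho_0$. While $N\ge2d\rho_0/\tau^2$, repeat:
>
> 1. Compute a summary $(\hat w,\|\cdot\|_{\rm est})$ of $p\propto e^{-\eta G}$.
> 2. Let $j$ maximize $(L_j(\hat w)-2\rho)/n_j$ over completed periods. Let $g$ be the positive part of this maximum, with $g=0$ if there are no completed periods.
> 3. Post $\theta:=(\hat w+\theta_j)/2$ if $g>0$, and $\theta:=\hat w$ otherwise.
> 4. After each round, let $n$ and $L$ be the length and the affine function of the current period. End the period as soon as one of the following holds:
>    - (a) $n=\lfloor\tau^2N/(2d)\rfloor$;
>    - (b) $\eta\|L\|_{\rm est}\ge\tau$;
>    - (c) the periods so far, including the current one, are not $\rho$-monotone.
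> 5. Let $\alpha:=2n/N$. Multiply all earlier weights by $1-\alpha$, give the new period weight $1/4$, and set $N:=N-n$.
> 6. While the completed periods are not $\rho$-monotone, double $\rho$ (which halves $\eta$).
>
> Play the remaining rounds at any price, in at most $d$ periods of length at most $\lceil T/d\rceil$.

Part 1 of Theorem 1 uses $J=1$. Part 2 uses $\rho_0=1$ and $J=1+\lceil\log_2T\rceil$.

### 3.1 Computational complexity: finding a summary

Only Step 1 needs discussion. Let $\mu$ and $\Sigma$ be the mean and covariance of $p$. It suffices to find $\hat w\in\Theta$ and $\hat\Sigma$ with
$$\|\hat w-\mu\|_{\Sigma^{-1}}\le\tau,\qquad \Sigma/2\preceq\hat\Sigma\preceq2\Sigma .$$
Then (2) holds with $\|A\|_{\rm est}^2:=A(\hat w)^2+\nabla A^\top\hat\Sigma\,\nabla A$.

Suppose that $\Theta$ has a membership oracle and lies between known balls of radii $r_1$ and $r_2$. The function $\eta G$ is explicit and convex, and it varies by at most $T$ on $\Theta$ (see the proof of Lemma 5). So the set where it is within $1$ of its minimum contains a ball of radius $r_1/T$.

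The rounding and sampling algorithms for log-concave densities of Lovász and Vempala (2006) therefore give such $\hat w$ and $\hat\Sigma$, as empirical moments. They succeed with probability $1-\delta/T$, in time polynomial in $d$ and $\log(Tr_2/(r_1\delta))$. The analysis below is deterministic given (2).

## 4 Regret Analysis

We prove both parts of Theorem 1 together. Assume that $\rho^*\le2^{J-1}\rho_0$, which holds in both cases. We show that the algorithm uses $O(Jd\ell)$ periods and has regret $O(Jd\ell\max\{\rho_0,\rho^*\})$. If the main loop is never entered, then $T=O(d\rho_0)$ and the claim is immediate, so assume that it is entered.

The guess $\rho$ is doubled only when it is below $\rho^*$. Hence it takes at most $J$ values, and $\rho\le\max\{\rho_0,2\rho^*\}$ throughout.

The first lemma says that the credit that expires during a period is repaid in that period, as seen from $\hat w$.

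**Lemma 3.** *Between periods, $\sum_j\beta_jn_j\le N/4$, and hence $0\le B\le N/4$ on $\Theta$. Each period of the main loop satisfies*
$$L(\hat w)\ge\alpha B(\hat w)-2\rho,$$
*where $B$ and $\rho$ are taken at the start of the period.*

*Proof.* The first claim follows by induction, because $(1-2n/N)N/4+n/4=(N-n)/4$. The bound on $B$ then follows from $L_j\le n_j$.

By the choice of $g$, we have $B(\hat w)\le g\sum_j\beta_jn_j\le gN/4$, so $\alpha B(\hat w)\le ng/2$. It remains to show that $L(\hat w)\ge ng/2-2\rho$. If $g=0$, then $\theta=\hat w$ and $L(\hat w)=0$.

Suppose that $g>0$, and let $L^{(k)}$ be the function of the first $k$ rounds of the period. The function $L_j$ vanishes at $\theta_j$, and $L^{(k)}$ vanishes at the midpoint $\theta$. Therefore
$$L_j(\theta)=\tfrac12L_j(\hat w),\qquad L^{(k)}(\theta_j)=-L^{(k)}(\hat w).$$
For $1\le k<n$, rule (c) did not fire after round $k$, so (1) gives
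$$L^{(k)}(\hat w)\ge k\,\frac{L_j(\hat w)/2-\rho}{n_j}-\rho=\frac{kg}2-\rho .$$
This also holds for $k=0$. The last round lowers $L^{(k)}(\hat w)-kg/2$ by at most $\frac12+\frac12\le\rho$, since $\hat w-\theta=(\hat w-\theta_j)/2$ and $g\le1$. ∎

We measure progress by the potential
$$\Psi:=\ln\Big(\frac1{\operatorname{vol}\Theta}\int_\Theta e^{-\eta G(w)}\,dw\Big),$$
which starts at $0$. Let $c_0:=\tau/(32\kappa)$.

**Lemma 4.** *Steps 1–5 increase $\Psi$ by at most $1$. If rule (b) fires, they decrease $\Psi$ by at least $c_0$.*

*Proof Outline.* The function $G$ changes by $L-\alpha B+\frac14(L-2\rho)^+$. By Lemma 3, the mean of $\eta(L-\alpha B)$ under $p$ is at least $-O(\tau^2)$. The stopping rules keep all fluctuations at scale $\tau$, so second-order terms also cost $O(\tau^2)$. When (b) fires, the new credit contributes $\Omega(\tau)$ at first order, which outweighs both. The complete proof is in Appendix B. ∎

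For the rest of this section, let $S$ be the number of periods in the main loop, and let $K$ be the number of them in which rule (a) fires. Each of the latter multiplies $N$ by at most $1-\tau^2/(4d)$. Also, $N\ge d\rho_0$ after every period of the loop. Hence
$$K\le4d\ell/\tau^2. \tag{3}$$

**Lemma 5.** *At the start of each period of the main loop, and when the loop exits,*
$$-\varepsilon S-d\ell\;\le\;-\eta\min_\Theta G-d\ell\;\le\;\Psi\;\le\;K+1+\varepsilon S/2 .$$

*Proof.* *First inequality.* We use a version with slack of the extension lemma of Debrunner and Flor (1964). At the times in question, the completed periods are $\rho$-monotone. If there are none, then $G=0$. Otherwise let $f_s:=(L_s-\rho)/n_s$. For any probability vector $\lambda$ on the completed periods, (1) gives
$$\sum_s\lambda_sf_s\Big(\sum_j\lambda_j\theta_j\Big)=\frac12\sum_{s,j}\lambda_s\lambda_j\big(f_s(\theta_j)+f_j(\theta_s)\big)\le0 .$$
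By the minimax theorem, some $w^*\in\Theta$ has $L_s(w^*)\le\rho$ for all $s$. Then $B(w^*)=0$, so $\eta G(w^*)\le\eta S\rho=\varepsilon S$.

*Second inequality.* On $\Theta$, the function $\Lambda$ varies by at most $T-N$ and $B$ by at most $N/4$. So $G$ varies by at most $T$. Shrink $\Theta$ toward a minimizer of $G$ by the factor $\gamma=d\rho_0/T\le1$. By convexity, on the shrunken copy
$$\eta G\le\eta\min G+\eta\gamma T\le\eta\min G+d .$$
The copy has relative volume $\gamma^d$, and $d+d\ln(1/\gamma)=d\ell$.

*Third inequality.* Doubling $\rho$ lowers each term of $B$ by at most $\rho/2$, and it halves $\eta$. By Jensen's inequality for the square root,
$$\Psi_{\rm new}\le\Psi/2+\varepsilon S/4. \tag{4}$$
We show by induction that $\Psi\le K'+1+\varepsilon S/2$, where $K'$ counts the firings of (a) so far.

A period that is not followed by a doubling ended by (a) or (b), and Lemma 4 preserves the bound. For any other period, Lemma 4 gives $\Psi\le K'+2+\varepsilon S/2$ before Step 6. By (4), the first doubling restores the bound and further doublings preserve it. ∎

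*Proof of Theorem 1.* We first count the periods. Call a maximal sequence of periods that start with the same $\rho$ a *stage*. There are at most $J$ stages. Within a stage, every period but the last ends by (a) or (b). Let $P$ be the number of these periods in which (b) fires.

Between the start of the first period and the start of the last, $\Psi$ changes by at most $K-c_0P$, by Lemma 4. Lemma 5 then gives
$$c_0P\le2K+1+d\ell+\tfrac32\varepsilon S .$$
The stage has at most $1+K+P$ periods. Summing over stages and using (3),
$$S\le O(Jd\ell)+\frac{3J\varepsilon}{2c_0}S=O(Jd\ell)+48\kappa\tau S .$$
Since $48\kappa\tau\le1/2$ and $S$ is finite, $S=O(Jd\ell)$. The final rounds add at most $d$ periods.

Now consider the moment the loop exits. We have $\varepsilon S=O(d\ell)$, so Lemma 5 gives
$$-\min_\Theta G\le\frac{K+1+\varepsilon S/2+d\ell}\eta=O(Jd\ell\rho).$$
By Lemma 3, $\Lambda\ge G-N/4$. The remaining $N=O(d\rho_0)$ rounds add at most $N$ to the regret. Hence
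$$\text{regret}(T)\le-\min_\Theta G+\tfrac54N=O\big(Jd\ell\max\{\rho_0,\rho^*\}\big).\qquad∎$$

## 5 The steering problem

A population of agents shares $d$ resources, with per-round capacities $b\in[0,1]^d$. An operator posts nonnegative prices in periods. In round $t$ the population adopts a joint behavior $a_t$ from a set $\mathcal A$. The operator sees only a consumption vector $v_t\in[0,1]^d$, whose mean given $a_t$ and the past is $c(a_t)$.

Let $D(a,a')\in[-1,1]$ be the total gain, before payments, that the agents see in deviating from $a$ to $a'$. The operator knows none of $\mathcal A$, $c$ and $D$. We extend $c$ and $D$ by linearity to finitely supported distributions, and make three assumptions.

- **(M) Monotonicity.** $D(a,a')+D(a',a)\ge0$ for all $a,a'$.
- **(NR) No regret at a fixed price.** For some nondecreasing $R\ge0$, every period of length $n$ and price $\theta$ satisfies
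$$\sum_{t\text{ in the period}}\big[D(a_t,a)+\theta\cdot(c(a_t)-c(a))\big]\le(1+\|\theta\|_1)R(n)\qquad\text{for all }a\in\mathcal A .$$
- **(S) Margin.** For a known $\zeta\in(0,1]$, some distribution $P_0$ has $c(P_0)\le b-\zeta\mathbf 1$. If the agents can opt out and all capacities are positive, one may take $\zeta=\min_ib_i$.

The operator wants to keep both of the following small:
$$\text{gap}:=\sup_{P:\,c(P)\le b}\ \sum_{t=1}^TD(a_t,P),\qquad \text{viol}:=\max_i\Big(\sum_{t=1}^Tc_i(a_t)-Tb_i\Big)^+ .$$

The model includes the following cases. In each, (NR) holds with high probability if the agents restart a high-probability no-regret algorithm whenever a price is announced.

- *Monotone games.* Player $i$ picks $x_i$ from a compact convex set, has utility $U_i(x)$, and consumes $A_ix_i$. The field $M(x)=(-\nabla_{x_i}U_i(x))_i$ is monotone, as in nonatomic routing with nondecreasing latencies. Take $D(x,x')=M(x)\cdot(x-x')$, in units where it lies in $[-1,1]$. Then (NR) bounds the sum of the players' linearized regrets, so online gradient ascent gives $R(n)=O(\sqrt n)$. The average play $\bar x$ satisfies $M(x)\cdot(\bar x-x)\le\text{gap}/T$ for every feasible $x$. This is the usual criterion for an approximate variational equilibrium of the constrained game.
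- *Zero-sum games.* For a payoff $U\in[0,1]$ and additive consumption, take $D(a,a')=U(a_1',a_2)-U(a_1,a_2')$. Then (NR) bounds the sum of the two external regrets, so the players may have bandit feedback.
- *Agents with private rewards.* Take $D(a,a')=r(a')-r(a)$ for an arbitrary mean welfare $r\in[0,1]$. Here $a$ may list the agents' bundles, contextual policies or episodic policies. The gap is the welfare lost against the best feasible distribution.

**Theorem 6.** *Assume (M) and (S). Let $m=\lceil T/d\rceil$, $\delta\in(0,1)$, and*
$$\Gamma:=d\log T\,\Big(R(m)+\sqrt{m\ln(dT/\delta)}\Big).$$
*There is a polynomial-time operator with the following guarantee. Outside an event of probability $2\delta$, whenever (NR) holds, it posts $O(d\log T)$ prices and attains*
$$\text{viol}=O(\Gamma),\qquad\text{gap}=O(\Gamma/\zeta).$$
*If the operator does not know $R$, the three bounds hold with one more factor of $\log T$.*

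For $R(n)=O(\sqrt n)$ we get $\Gamma=\tilde O(\sqrt{dT})$. The next theorem, proved in Appendix C, shows that the term $dR(T/d)$ is necessary for long horizons. We do not claim that the logarithms or the dependence on $\zeta$ are optimal.

**Theorem 7.** *Let $R$ be concave and nondecreasing, with $R(0)=0$ and $R(1)\le1$. There is a noiseless instance satisfying (M), (NR) and (S) with $\zeta=1/2$, on which every operator has*
$$\max\{\text{gap},\text{viol}\}\ge\min\Big\{\frac d3R\Big(\frac Td\Big),\ \frac T{2d}\Big\}.$$

### 5.1 Algorithm

Let $Z:=2/\zeta$ and $\nu:=\sqrt{m\ln(2dT^2/\delta)}$. The operator runs Algorithm 1 with
$$\Theta:=\{\theta\ge0:\|\theta\|_1\le Z\},\qquad u_t:=\frac{b-v_t}{2Z}.$$
These responses satisfy the normalization of Section 2. If $R$ is known, the operator uses part 1 of Theorem 1 with $\rho_0=R(m)+\nu\ge1$. Otherwise it uses part 2.

The cap $Z$ is twice a bound on the rate at which violation can be traded for gain. With this choice, one bound on $\text{gap}+Z\cdot\text{viol}$ controls both terms. Agrawal, Devanur and Li (2016) use this penalty argument for contextual bandits with knapsacks.

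### 5.2 Regret Analysis: Proof of Theorem 6

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ every interval $I$ of at most $m$ rounds has
$$\Big\|\sum_{t\in I}(v_t-c(a_t))\Big\|_\infty\le\nu. \tag{5}$$
With probability at least $1-\delta$, all summaries satisfy (2). Assume both events and (NR).

*The slack is small.* Fix periods $s$ and $j$, and let $\bar c_s,\bar c_j$ be their averages of $c(a_t)$. Apply (NR) to period $s$, divide by $n_s$, and average over $a=a_{t'}$ for $t'$ in period $j$. Do the same with the periods exchanged, and add the two inequalities. By (M), the terms involving $D$ have a nonnegative sum. Since $1+Z\le2Z$,
$$(\theta_s-\theta_j)\cdot(\bar c_s-\bar c_j)\le2ZR(m)\Big(\frac1{n_s}+\frac1{n_j}\Big).$$
By (5), replacing $\bar c_s,\bar c_j$ with the observed averages adds at most $2Z\nu(1/n_s+1/n_j)$. Dividing by $2Z$ gives $\rho^*\le R(m)+\nu$.

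*A combined bound.* Let $S$ be the total number of periods, $E$ the regret bound from Theorem 1, and $\theta(t)$ the price in round $t$. Applying (5) to each period, for every $w\in\Theta$,
$$\sum_t(b-c(a_t))\cdot(\theta(t)-w)\le2Z(E+S\nu).$$
Maximizing over $w$ gives
$$\sum_t\theta(t)\cdot(b-c(a_t))+Z\cdot\text{viol}\le2Z(E+S\nu).$$
For any $P$ with $c(P)\le b$, summing (NR) over the periods gives
$$\sum_tD(a_t,P)\le2ZSR(m)+\sum_t\theta(t)\cdot(b-c(a_t)).$$
Hence, with $\Gamma':=E+S(R(m)+\nu)$,
$$\text{gap}+Z\cdot\text{viol}\le2Z\Gamma'. \tag{6}$$

*Separating the two terms.* Let $\bar P$ be the empirical distribution of $a_1,\dots,a_T$. Put $y=\text{viol}/T$ and $\gamma=y/(y+\zeta)$. The distribution $P=(1-\gamma)\bar P+\gamma P_0$ has $c(P)\le b$. By (M), $D(\bar P,\bar P)\ge0$. Therefore
$$\text{gap}\ge T\,D(\bar P,P)\ge-T\gamma\ge-\frac{\text{viol}}\zeta=-\frac Z2\,\text{viol}.$$
With (6), this gives $\text{viol}\le4\Gamma'$ and $\text{gap}\le4\Gamma'/\zeta$. By Theorem 1, $\Gamma'=O(\Gamma)$ if $R$ is known, and $\Gamma'=O(\Gamma\log T)$ otherwise. ∎

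By (5), the realized consumption $\sum_tv_t$ exceeds $Tb$ by at most $5\Gamma'$ in every coordinate.

# Appendix

## A Inequalities for Log-concave Densities

For a random variable $V$, let $\|V\|_\psi:=\inf\{\sigma>0:\mathbb Ee^{|V|/\sigma}\le2\}$. This is a norm, it is monotone in $|V|$, and $\mathbb E|V|\le\|V\|_\psi$.

**Lemma 8** (Borell, 1974). *There is an absolute constant $\kappa\ge1$ such that every real random variable $A$ with a log-concave law, centered or not, satisfies $\|A\|_2\le\kappa\|A\|_1$ and $\|A\|_\psi\le\kappa\|A\|_1$. In particular, this holds for affine functions of a log-concave random vector.*

The next two facts are standard, and we include their short proofs.

**Lemma 9.** *Let $H$ be convex and continuous on $\Theta$ with minimum $0$. Under the density proportional to $e^{-H}$, we have $\|H\|_\psi\le2d$.*

*Proof.* Translate so that $H(0)=0$, and let $q=1-1/(2d)$. Convexity gives $H(qw)\le qH(w)$ and $q\Theta\subseteq\Theta$. Hence
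$$\int_\Theta e^{-qH(w)}dw\le\int_\Theta e^{-H(qw)}dw\le q^{-d}\int_\Theta e^{-H(w)}dw .$$
So $\mathbb Ee^{H/(2d)}\le q^{-d}\le2$. ∎

**Lemma 10.** *If $\|V\|_\psi\le\sigma\le1/2$, then $\ln\mathbb Ee^{-V}\le-\mathbb EV+8\sigma^2$.*

*Proof.* We have $e^{-V}\le1-V+\frac12V^2e^{|V|}$. Also $V^2\le8\sigma^2e^{|V|/(2\sigma)}$ and $e^{|V|}\le e^{|V|/(2\sigma)}$. Take expectations and use $\ln(1+x)\le x$. ∎

## B One Period of the Algorithm (Proof of Lemma 4)

Take $\Lambda,B,G,p,\rho,\eta$ at the start of the period. All expectations and norms are under $p$. Recall that $\eta\le\varepsilon\le\tau^2$, and that $\alpha\le\tau^2/d$ by rule (a). Define
$$X:=\eta L,\qquad Y:=\eta\alpha\,(\min G-\Lambda),\qquad \xi:=\eta\alpha\,(G-\min G).$$
The functions $X$ and $Y$ are affine, $\xi\ge0$, and $Y+\xi=\eta\alpha B\ge0$.

Step 5 replaces $G$ with $G+L-\alpha B+\frac14(L-2\rho)^+$. So $\Psi$ changes by $\ln\mathbb Ee^{-V}$, where
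$$V:=X-Y-\xi+\tfrac14(X-2\varepsilon)^+ .$$

**Size of $\xi$.** By Lemma 9, $\mathbb E\xi\le\|\xi\|_\psi\le2d\alpha\le2\tau^2$.

**Size of $X$.** Before the last round of the period, $\eta\|L\|_{\rm est}<\tau$. That round adds to $L$ a function bounded by $1$ on $\Theta$. By (2), $\|X\|_{\rm est}\le\tau+2\eta\le2\tau$. Thus
$$\|X\|_1\le\|X\|_2\le4\tau,\qquad X(\hat w)\le\mathbb EX+4\tau^2 .$$
Lemma 3 gives $\eta\alpha B(\hat w)\le X(\hat w)+2\varepsilon$. Both $0$ and $Y(\hat w)$ are at most $\eta\alpha B(\hat w)$. Therefore
$$\mathbb EX\ge-6\tau^2,\qquad Y(\hat w)\le\mathbb EX+6\tau^2. \tag{7}$$

**Size of $Y$.** By (2), (7) and Lemma 8,
$$\mathbb EY\le\mathbb EX+6\tau^2+\tau\kappa\|Y\|_1. \tag{8}$$
Since $Y\ge-\xi$, we have $\|Y\|_1\le\mathbb EY+2\mathbb E\xi$. With (8), this gives
$$\|Y\|_1\le4\tau+10\tau^2+\tau\kappa\|Y\|_1 .$$
As $\tau\le1/10$ and $\tau\kappa\le1/2$, we get $\|Y\|_1\le10\tau$. Substituting this in (8) gives $\mathbb E(X-Y)\ge-16\kappa\tau^2$.

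**Change in the potential.** Using $(X-2\varepsilon)^+\ge X^+-2\tau^2$,
$$\mathbb EV\ge\tfrac14\mathbb EX^+-19\kappa\tau^2 .$$
Using $|V|\le\frac54|X|+|Y|+\xi$ and Lemma 8,
$$\|V\|_\psi\le5\kappa\tau+10\kappa\tau+2\tau^2\le16\kappa\tau\le\tfrac12 .$$
Lemma 10 now gives
$$\ln\mathbb Ee^{-V}\le-\tfrac14\mathbb EX^++2067\kappa^2\tau^2. \tag{9}$$
The right side is at most $1$, which proves the first claim.

If rule (b) fires, then $\|X\|_2\ge\tau/2$ by (2), and so $\|X\|_1\ge\tau/(2\kappa)$ by Lemma 8. With (7),
$$\mathbb EX^+=\tfrac12(\|X\|_1+\mathbb EX)\ge\frac\tau{4\kappa}-3\tau^2 .$$
By (9) and the choice $\tau=10^{-5}\kappa^{-3}$,
$$\ln\mathbb Ee^{-V}\le-\frac\tau{16\kappa}+2068\kappa^2\tau^2\le-\frac\tau{32\kappa}=-c_0.\qquad∎$$

## C Lower Bounds

### C.1 Proof of Theorem 2

*Part 1.* We use the oracle lower bound of Nemirovski and Yudin (1983), in the form for randomized algorithms proved by Braun et al. (2017). There is an absolute constant $c_3\in(0,1)$ with the following property. For all $d$ and $\epsilon\le c_3$, there is a distribution over convex functions $f$ on $[-1,1]^d$, each $1$-Lipschitz in $\|\cdot\|_\infty$ and equipped with a first-order oracle, such that any algorithm making fewer than $c_3d\ln(1/\epsilon)$ queries finds an $\epsilon$-minimizer with probability at most $1/2$.

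Take $\epsilon=c_3e^{-S/(c_3d)}$, so that $S<c_3d\ln(1/\epsilon)$, and draw $f$. Throughout period $s$, respond with half the oracle's subgradient at $\theta_s$. These responses have $\ell_1$ norm at most $1/2$ and slack $0$. The whole interaction can be simulated with $S$ queries.

Let $\bar\theta$ be the time average of the prices. By convexity, the regret is at least $\frac T2(f(\bar\theta)-\min f)$. Its expectation is therefore at least $\epsilon T/4$, and some $f$ attains this bound.

*Part 3.* Respond with $u_t=1/2$ if the price is nonnegative, and with $u_t=-1/2$ otherwise. These responses have slack $0$. Let $Q_t=\sum_{k\le t}u_k$. The product of each response and its price is nonnegative, so $\text{regret}(t)\ge|Q_t|$.

Some period has length at least $T/S$, and $Q$ moves by at least $T/(2S)$ during it. Hence $|Q_t|\ge T/(4S)$ at its start or at its end.

*Part 2.* Use the responses of part 3 until $|Q_t|\ge T/(4S)$ first holds, which must happen by time $T$. From then on, keep the same sign rule and reduce the magnitude to $1/(8S)$. Then $\text{regret}(T)\ge|Q_T|\ge T/(8S)$.

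To check pseudomonotonicity, suppose that $u\,(\theta'-\theta)\ge0$. If $\theta\ge0$, then $\theta'\ge\theta$ and $u'>0$. If $\theta<0$, then $\theta'\le\theta$ and $u'<0$. In both cases $u'(\theta'-\theta)\ge0$. ∎

### C.2 Proof of Theorem 7

There is one agent, and $D$ is the difference of rewards. The agent may idle, with reward $0$ and no consumption. It may also choose a pair $(i,r)\in\{1,\dots,d\}\times[0,1]$, with reward $r$ and consumption $(\mathbf 1+e_i)/2$. Let $b=\frac12(1+\frac1d)\mathbf 1$.

Assumption (M) holds with equality, and idling gives (S) with $\zeta=1/2$. The uniform distribution on the pairs $(i,1)$ is feasible. So the gap equals $\sum_t(1-r_t)$, where $r_t$ is the reward in round $t$.

At the start of a period, the agent fixes a best response to the price. If this is to idle, it idles throughout. If it is $(i,1)$, the agent plays $(i,\,1-R(k)+R(k-1))$ in the $k$-th round of the period. Its regret after $n$ rounds is at most $R(n)$, so (NR) holds. A period of length $n$ adds at least $R(n)$ to the gap in either case, because $R(n)\le n$.

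Suppose that every period has length at most $3T/d$. By concavity,
$$\text{gap}\ge\sum_sR(n_s)\ge T\,\frac{R(3T/d)}{3T/d}\ge\frac d3R(T/d).$$

Otherwise, some period is longer than $3T/d$. Let $T_0$ be the number of idle rounds, and $T_i$ the number of rounds with index $i$. If $T_0\ge T/d$, then $\text{gap}\ge T/d$. If $T_0<T/d$, the long period uses some index $i$, so $T_i>3T/d$ and
$$\text{viol}\ge\tfrac12\,(T_i-T_0-T/d)\ge\frac T{2d}.\qquad∎$$
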